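\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\rC}{\mathsf{C}}
\newcommand{\rL}{\mathsf{L}}
\newcommand{\rR}{\mathsf{R}}

\begin{document}

\title{Quantum Local Differential Privacy and the Power of a Second Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
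\maketitle

\begin{abstract}
Locally private measurements on fresh copies of a quantum state are equivalent to quantum statistical queries, and are therefore much weaker than ordinary single-copy measurements. We show that local privacy becomes far less restrictive when users may send a quantum message and then be contacted once more. In two passes, $O(\epsilon^{-4})$ users, each holding one copy of a $d$-dimensional state, can estimate its purity, while each remains $\epsilon$-differentially private against arbitrary behavior of everyone else. Single-copy measurements need $\Omega(\sqrt d)$ copies for this task even without privacy. More generally, every unitarily invariant property that a trusted curator can test with $m$ copies can be tested by $(Cm/\epsilon^2)^m$ locally private users, in any dimension. The second pass is necessary. With one pass, every such property requires $\widetilde\Omega(\sqrt d/\epsilon)$ users, even with quantum messages and unlimited quantum memory. An exponential separation also holds with polynomial-time users under approximate privacy.
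\end{abstract}

\section{Introduction}

Several of the known exponential advantages in quantum learning come from measuring two copies of an unknown state together. The basic example is the swap test, which estimates the purity $\Tr\rho^2$ from a constant number of copies. A learner who measures one copy at a time needs $\Omega(\sqrt d)$ copies in dimension $d$ \cite{CCHL}; see also \cite{ACQ}. The swap test and its higher-order versions underlie tests of entanglement, rank and spectrum \cite{HM,OW}. When the copies belong to different people, all of these tests seem to require that somebody give their state to somebody else.

Local differential privacy (LDP) is meant to prevent such a transfer. It requires that everything leaving a user's device depend only weakly on the user's data. Kasiviswanathan et al.\ \cite{KLNRS} proved that classical learning under this constraint is equivalent to learning with statistical queries. Angrisani and Kashefi \cite{AK} proved the quantum counterpart: the locally private measurements of Aaronson and Rothblum \cite{AR} are equivalent to quantum statistical queries (QSQs) \cite{AGY}. They deduced that these measurements are exponentially weaker than separable ones, and began the study of quantum speed-ups among locally private parties.

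As noted in \cite{AK}, the two equivalences have different hypotheses. The classical one allows the curator to return to a user several times, within a total privacy budget. The quantum one assumes a new copy for every measurement, and classical messages. We ask what quantum users can do without these two restrictions. It turns out that one return visit is enough for the swap test, and for every other basis-independent test on a bounded number of copies.

\paragraph{Our contribution.}
Each user holds one copy of a state and must be $\epsilon$-LDP against an arbitrary, computationally unbounded coalition of the curator and all other users. A protocol has $r$ \emph{passes} if it contacts each user at most $r$ times. Our main result, Theorem~\ref{thm:main}, concerns any testing problem that is invariant under $\rho\mapsto U\rho U^\dagger$. For $\epsilon\le1$ it states the following.
\begin{itemize}
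\item If a trusted curator can solve the problem with a joint measurement on $m$ copies, then a two-pass $\epsilon$-LDP protocol solves it with $(Cm/\epsilon^2)^m$ users, independently of $d$.
\item Every one-pass $\epsilon$-LDP protocol needs $\Omega\big(\epsilon^{-1}\sqrt{d/\log(d/\epsilon)}\big)$ users, however easy the problem is without privacy.
\end{itemize}
For purity testing on $q$ qubits at constant $\epsilon$, the gap is $O(1)$ against $2^{q/2}/\sqrt q$ users. In particular, two-pass protocols with pure local privacy cannot be efficiently simulated by QSQs, by one-pass private channels, or by non-private single-copy measurements.

The idea of the protocol is short. An unknown state can be encoded isometrically into two shares $A$ and $B$, each of which is always bounded by a constant multiple of the maximally mixed state (Section~\ref{sec:mask}). Either share can then be hidden by mixing it with noise. The swap of two encoded states is the swap of their $A$ shares times the swap of their $B$ shares. So one user collects both $A$ shares, the other collects both $B$ shares, and each reports a noisy outcome of a local swap test. Neither user ever gives away both of its shares. Section~\ref{sec:two} extends this to traces of products of any number of states. Section~\ref{sec:one} proves the lower bound, by showing that the memory of a one-pass curator is almost uncorrelated with the next user's input. Section~\ref{sec:test} applies both results to testing.

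Our pure-privacy protocol has an explicit version with messages of $2d$ qubits, and a non-explicit version with $O(\log d)$ qubits. Our polynomial-time version uses a public coin and is $(\epsilon,\delta)$-LDP, where $\delta$ may be exponentially small. We do not know whether polynomial time is possible with $\delta=0$, or whether our dependence on $\epsilon$ and $m$ is optimal.

\paragraph{Related work.}
The closest work is that of Bhalerao, Nuradha and Leditzky \cite{BNL}, who show that $\epsilon$-LDP channels break entanglement when $\epsilon\le\log\frac d{d-1}$. They prove that purity testing needs $\Omega(d^2)$ copies in that range, and $\Omega(\sqrt d)$ copies when each qubit passes through its own highly private channel. We do not improve the first bound in its range. Our lower bound covers constant $\epsilon$, arbitrary channels on the whole copy, adaptive quantum queries and all invariant properties. Our upper bound shows that no dimension-dependent bound for purity testing at constant $\epsilon$ survives a second pass. Quantum communication is also necessary, since Harrow \cite{Harrow} showed that local operations and classical communication between copies need $d^{\Omega(1)}$ copies for invariant problems.

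Classically, Joseph, Mao and Roth \cite{JMR} separate fully interactive from sequential local protocols. Their lower bound comes from two-party communication complexity and is at most linear in the length of a record, whereas ours is exponential in it. Alabi and Khabiboulline \cite{AlK} obtain a quantum advantage for two-party privacy on classical inputs, against parties that must return prescribed messages. Our adversaries have no such restriction.

Several of our tools have precedents. Shares that are exactly independent of the state are ruled out by the no-hiding and no-masking theorems \cite{BP,MPSS}. Zhu \cite{Zhu} constructed such shares for real states from anticommuting matrices, and our explicit encoding is a complex variant of that construction. Our random encodings are the familiar highly entangled subspaces \cite{HLSW,ASW}. The factorization of the swap over subsystems appears, without privacy, in \cite{AHOKE}, and shallow circuits for multivariate traces appear in \cite{QKW}.

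\section{Preliminaries}

All registers are finite-dimensional, the input space is $\mathcal H=\mathbb C^d$ with $d\ge2$, and logarithms are natural. The letter $C$ denotes a universal constant that may change between statements.

\subsection{Quantum information theory}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. The trace distance is $\|\rho-\sigma\|_\tr=\frac12\|\rho-\sigma\|_1$, and the relative entropy is $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. Neither increases under channels, and Pinsker's inequality states that $2\|\rho-\sigma\|_\tr^2\le D(\rho\|\sigma)$. The swap $F$ of two registers of equal dimension is an observable with outcomes $\pm1$.

\subsection{Interactive local differential privacy}\label{sec:model}

Following \cite{HRS,AK}, a channel $\mathcal N$ is $(\epsilon,\delta)$-LDP if $\Tr[P\mathcal N(\rho)]\le e^\epsilon\Tr[P\mathcal N(\sigma)]+\delta$ for all states $\rho,\sigma$ and all $0\le P\le I$. Equivalently, for all $\rho,\sigma$,
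\begin{equation}\label{eq:ldp}
\mathcal N(\rho)\le e^\epsilon\mathcal N(\sigma)+\Delta\qquad\text{for some }\Delta\ge0\text{ with }\Tr\Delta\le\delta .
\end{equation}
The case $\delta=0$ is called pure privacy, or $\epsilon$-LDP.

A \emph{user} has a private memory that initially contains its input. Whenever it is contacted, it applies a channel to its memory and an incoming register, and returns an outgoing register. An \emph{adversary} is any quantum machine that interacts with the user. Its final state, as a function of the user's input, is a channel that we call its \emph{view}. As in the definition above, the adversary is not initially entangled with the input.

\begin{definition}
A user is $(\epsilon,\delta)$-LDP if the view of every adversary is an $(\epsilon,\delta)$-LDP channel. An $r$-pass $(\epsilon,\delta)$-LDP protocol consists of $n$ such users, with inputs $\rho_1\otimes\dots\otimes\rho_n$, and a quantum curator who contacts each user at most $r$ times. All messages between users go through the curator.
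\end{definition}

A \emph{public coin} is a random string, drawn independently of the inputs, that every party sees and that is part of every view. We use one only in Section~\ref{sec:eff}. Our lower bounds allow one.

In a one-pass protocol the users are contacted in the order $1,\dots,n$. The incoming register may specify an adaptively chosen randomizer, and may be entangled with the curator's memory. Absorbing the curator's operations, we can describe the protocol by an initial state on a register $\mathsf S_0$ and channels $\mathcal N_j$ from $\mathsf S_{j-1}\otimes\mathcal H$ to $\mathsf S_j$. Let $\Lambda_m(\rho_1,\dots,\rho_m)$ be the state of $\mathsf S_m$, extended multilinearly to arbitrary matrices. We need two consequences of privacy.
\begin{enumerate}
\item[(P1)] The map $\Lambda_m$ is $(\epsilon,\delta)$-LDP in each argument when the others are fixed states.
\item[(P2)] If $\delta=0$, the Choi operator $J_j(\rho)$ of $\mathcal N_j(\,\cdot\otimes\rho)$ satisfies $J_j(\rho)\le e^\epsilon J_j(\sigma)$ for all states $\rho,\sigma$.
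\end{enumerate}
For (P1), the curator and the other users form an adversary. For (P2), consider the adversary that runs step $j$ on half of a maximally entangled state. A public coin can be stored in a classical part of $\mathsf S_j$. Then (P2) still holds, because pure privacy holds for each value of the coin.

\subsection{Trace queries}

A QSQ with tolerance $\tau$ asks for $\Tr(M\rho)$ within $\tau$, where $\|M\|\le1$. We use a higher-order version.

\begin{definition}
A trace query of order $k$ and tolerance $\tau$ is given by matrices $M_1,\dots,M_k$ of norm at most one. On states $\rho_1,\dots,\rho_k$, a valid answer is a complex number within $\tau$ of $\Tr(M_1\rho_1M_2\rho_2\cdots M_k\rho_k)$.
\end{definition}

Order one gives QSQs. Order two includes the purity $\Tr\rho^2$ and the overlap $\Tr\rho\sigma$.

\section{Masking quantum states under local privacy}\label{sec:mask}

Let $W:\mathcal H\to A\otimes B$ be an isometry with $\dim A=\dim B=N$. For a unit vector $\psi$, let $\mu_A(\psi)$ and $\mu_B(\psi)$ be the reduced states of $W\psi$. They have the same spectrum.

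\begin{definition}
We say that $W$ \emph{$K$-masks} $\psi$ if $\mu_A(\psi)\le KI/N$, or equivalently $\mu_B(\psi)\le KI/N$. We call $W$ a \emph{$K$-masker} if it $K$-masks every unit vector.
\end{definition}

The no-masking theorem excludes $K=1$. Any constant is enough for differential privacy, and constants are attainable in every dimension.

\begin{lemma}\label{lem:fermi}
There is an explicit $2$-masker with $N=2^d$.
\end{lemma}
\begin{proof}
Let $c_1,\dots,c_d$ be fermionic annihilation operators on $\mathbb C^N$, so that $c_xc_y^\dagger+c_y^\dagger c_x=\delta_{xy}I$. Let $\Phi$ be a maximally entangled unit vector in $A\otimes B$. Define the linear map
\[
W\psi=\sqrt2\,(a_\psi\otimes I)\Phi,\qquad a_\psi=\sum_x\psi_xc_x^\dagger .
\]
For a unit vector $\psi$ we have $a_\psi a_\psi^\dagger+a_\psi^\dagger a_\psi=I$. Hence $a_\psi a_\psi^\dagger\le I$ and $\Tr a_\psi a_\psi^\dagger=N/2$. Thus $\mu_A(\psi)=2a_\psi a_\psi^\dagger/N$ has trace one, so $W$ is an isometry, and $\mu_A(\psi)\le2I/N$.
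\end{proof}

Physically, $W$ adds one particle in the state $\psi$ to a Fermi gas at infinite temperature, and the exclusion principle limits how visible that particle is. Random encodings give smaller shares. The proof of the next lemma is a standard net argument, which we give in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
\emph{(i)} There is an $84$-masker with $N=d$.

\emph{(ii)} For $d=2^q$ and $\delta\in(0,1)$, there is an efficiently samplable random isometry, implemented by $\poly(q,\log(1/\delta))$ gates, that $108$-masks each fixed unit vector with probability at least $1-\delta$.
\end{lemma}

\section{Two passes suffice for trace queries}\label{sec:two}

\subsection{Simulation of trace queries with pure local privacy}

We place $k$ users on a cycle, with indices taken modulo $k$. Each user has a right and a left slot, and puts its input into a superposition of the two. The right slot of user $j$ is then compared with the left slot of user $j+1$, one share at a time. Algorithm~\ref{alg:cycle} describes a single run.

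\begin{algorithm}[ht]
\caption{A two-pass protocol for $k$ users on a cycle}\label{alg:cycle}
\textbf{Input} User $j$ holds $\rho_j$. The parameters are unitaries $M_1,\dots,M_k$, an isometry $W:\mathcal H\to A\otimes B$, a unit vector $v\in\mathcal H$, and $\gamma\in(0,1)$.\\
\textbf{Output} A number $Z\in\{\pm1,\pm\ii\}$.
\begin{enumerate}
\item Each user privately and independently decides to be \emph{active} with probability $\gamma$, and \emph{idle} otherwise.
\item \emph{First pass.} An active user $j$ applies to its input the isometry
\[
\ket\psi\mapsto\tfrac1{\sqrt2}\Big(\ket0_{\rC_j}\ket{W\psi}_{\rR_j}\ket{Wv}_{\rL_j}+\ket1_{\rC_j}\ket{Wv}_{\rR_j}\ket{WM_j\psi}_{\rL_j}\Big),
\]
where $\rR_j=\rR_j^A\rR_j^B$ and $\rL_j=\rL_j^A\rL_j^B$. It keeps $\rC_j,\rR_j^A,\rL_j^B$ and sends $\rR_j^B,\rL_j^A$. An idle user sends two maximally mixed registers instead.
\item The curator delivers $\rL_{j+1}^A$ and $\rR_{j-1}^B$ to user $j$.
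\item \emph{Second pass.} An active user measures the swap on $\rR_j^A\rL_{j+1}^A$, the swap on $\rR_{j-1}^B\rL_j^B$, and one of the Pauli observables $X,Y$, chosen uniformly, on $\rC_j$. It replies with the product $z_j$ of the three outcomes, multiplied by $\ii$ if it chose $Y$. An idle user replies with a uniformly random $z_j\in\{\pm1,\pm\ii\}$. No quantum register is returned.
\item The curator outputs $Z=z_1\cdots z_k$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:mean}
For every isometry $W$, Algorithm~\ref{alg:cycle} satisfies $\E Z=(\gamma/2)^k\Tr(M_1\rho_1\cdots M_k\rho_k)$.
\end{lemma}
\begin{proof}
If some user is idle, $Z$ has conditional mean zero. Suppose that all users are active, which happens with probability $\gamma^k$. By multilinearity we may take $\rho_j=\kb{\psi_j}{\psi_j}$.

The measurements in Step 4 act on disjoint registers, and $(X+\ii Y)/2=\kb01$. Moreover, the swap on $\rR_j^A\rL_{j+1}^A$ times the swap on $\rR_j^B\rL_{j+1}^B$ is the swap on $\rR_j\rL_{j+1}$. The conditional mean of $Z$ is therefore the expectation of
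\[
\bigotimes_j\kb01_{\rC_j}\otimes\bigotimes_jF_{\rR_j\rL_{j+1}} .
\]
Only the matrix element between the branch with all controls $0$ and the branch with all controls $1$ contributes. Each of these branches has amplitude $2^{-k/2}$. On $\rR_j\rL_{j+1}$ the first contains $W\psi_j\otimes Wv$ and the second contains $Wv\otimes WM_{j+1}\psi_{j+1}$. Since $W$ preserves inner products, the expectation is
\[
2^{-k}\prod_j\bra{\psi_j}M_{j+1}\ket{\psi_{j+1}}=2^{-k}\Tr(M_1\rho_1\cdots M_k\rho_k).\qedhere
\]
\end{proof}

A dishonest curator need not follow Step 3. For instance, it can return a user's own shares after entangling them with its memory. The next lemma covers all such behavior.

\begin{lemma}\label{lem:private}
If $W$ is a $K$-masker and $\gamma\le(e^\epsilon-1)/(e^\epsilon-1+4K^2)$, then every user in Algorithm~\ref{alg:cycle} is $\epsilon$-LDP.
\end{lemma}
\begin{proof}
Let $\theta_\rho$ be the state prepared by an active user $j$ on input $\rho$, and let $\mathsf P$ denote the registers it keeps. Since $\mathsf P$ includes the control qubit, the message sent on a pure input $\psi$ is
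\begin{equation}\label{eq:message}
\tfrac12\,\mu_B(\psi)\otimes\mu_A(v)+\tfrac12\,\mu_B(v)\otimes\mu_A(M_j\psi)\le K^2I/N^2 .
\end{equation}
By convexity, $\Tr_{\mathsf P}\theta_\rho\le K^2I/N^2$ for every state $\rho$.

An adversary applies a channel $\Gamma$ to the message, producing a register $\mathsf Q$ for the user and a register that it keeps. It then receives $z$. Further processing cannot weaken privacy, so we ignore it. Put $\nu=\Tr_{\mathsf Q}\Gamma(I/N^2)$.

If the user is idle, the adversary's unnormalized state for the reply $z$ is $\nu/4$. If the user is active, the reply comes from a POVM $(\Pi_z)$ on $\mathsf{PQ}$, and this state is
\[
\Tr_{\mathsf{PQ}}\big[\Pi_z\,(\mathrm{id}\otimes\Gamma)(\theta_\rho)\big]\le\Tr_{\mathsf Q}\Gamma(\Tr_{\mathsf P}\theta_\rho)\le K^2\nu .
\]
The first inequality holds because the left side is positive for each $z$ and sums over $z$ to the middle term. The block of the view with reply $z$ thus lies, for every input, between
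\[
\frac{1-\gamma}4\,\nu\qquad\text{and}\qquad\Big(\frac{1-\gamma}4+\gamma K^2\Big)\nu .
\]
The ratio of the coefficients is $1+4K^2\gamma/(1-\gamma)\le e^\epsilon$.
\end{proof}

\begin{theorem}\label{thm:trace}
Let $\epsilon\in(0,1]$ and $\tau,\beta\in(0,1)$. Every trace query of order $k$ and tolerance $\tau$ can be answered with probability at least $1-\beta$ by a two-pass $\epsilon$-LDP protocol with at most
\[
(C/\epsilon)^{2k}\,\tau^{-2}\log(2/\beta)
\]
users. The users form groups of $k$, and the $j$-th member of each group holds one copy of $\rho_j$. Each user sends $2\lceil\log_2d\rceil$ qubits and then two bits.
\end{theorem}
\begin{proof}
By the singular value decomposition, a matrix of norm at most one is the average of two unitaries. Let user $j$ choose one of the two unitaries for $M_j$ at random. Lemma~\ref{lem:mean} remains true by multilinearity, and the bound \eqref{eq:message} is preserved.

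Use the masker of Lemma~\ref{lem:random}(i) and $\gamma=\epsilon/(1+4K^2)$, which satisfies the hypothesis of Lemma~\ref{lem:private}. Run Algorithm~\ref{alg:cycle} in parallel on $g=\lceil4(2/\gamma)^{2k}\tau^{-2}\log(4/\beta)\rceil$ groups, and output the average of $(2/\gamma)^kZ$. This estimator is unbiased. By Hoeffding's inequality, its real and imaginary parts each deviate by more than $\tau/\sqrt2$ with probability at most $2\exp(-g\tau^2(\gamma/2)^{2k}/4)\le\beta/2$.
\end{proof}

Using Lemma~\ref{lem:fermi} instead gives an explicit protocol with messages of $2d$ qubits.

The classical equivalence of \cite{KLNRS} allows reuse as long as each access to the data is separately private. Our protocol can meet this condition too. Its first message is already an $\epsilon$-LDP channel. If the user also applies four-outcome randomized response to $z_j$, the second step becomes an $\epsilon$-LDP measurement of everything the user holds. This multiplies $\E Z$ by $\big(\frac{e^\epsilon-1}{e^\epsilon+3}\big)^k$, so the number of users is still independent of $d$.

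\subsection{Simulation of trace queries in polynomial time}\label{sec:eff}

\begin{theorem}\label{thm:eff}
Let $d=2^q$ and $\delta\in(0,1)$, and let $M_1,\dots,M_k$ be fixed unitaries. There is a two-pass $(\epsilon,\delta)$-LDP protocol with a public coin that has the accuracy and the number of users of Theorem~\ref{thm:trace}. User $j$ applies $\poly(q,\log(1/\delta))$ gates and one controlled $M_j$. The curator only routes messages and averages products of replies.
\end{theorem}
\begin{proof}
Let the coin select $W$ as in Lemma~\ref{lem:random}(ii), with failure probability $\delta/3$, and take $K=108$. Accuracy is unchanged because Lemma~\ref{lem:mean} holds for every $W$.

For privacy, regard the input $\rho$ as a random eigenvector $\psi$, independent of the coin. Call $(W,\psi)$ good if $W$ $K$-masks each of $\psi$, $M_j\psi$ and $v$. This fails with probability at most $\delta$. For good pairs \eqref{eq:message} holds, and so does the bound $K^2\nu$ in the proof of Lemma~\ref{lem:private}. Here $\Gamma$ and $\nu$ may depend on the coin. The lower bound in that proof comes from the idle case and holds for every coin and input. Hence the view satisfies \eqref{eq:ldp}, where $\Delta$ is the contribution of an active user with a pair that is not good.
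\end{proof}

\section{One pass reveals no unitary invariant}\label{sec:one}

Fix a one-pass protocol, described as in Section~\ref{sec:model}, and arbitrary states $\rho_1,\dots,\rho_n$. Let $U$ be a single Haar-random unitary and write $\rho_j^U=U\rho_jU^\dagger$. Define
\[
\omega_m(U)=\Lambda_m(\rho_1^U,\dots,\rho_m^U),\qquad\bar\omega_m=\E\,\omega_m(U),\qquad\omega_m^0=\Lambda_m(I/d,\dots,I/d).
\]
We will show that $\bar\omega_n$ is close to $\omega_n^0$, which does not depend on the inputs. For $0\le m<n$, we compare the joint state of the curator and the next input with the product of its marginals:
\[
\Omega_m=\E\big[\omega_m(U)\otimes\rho_{m+1}^U\big],\qquad\Theta_m=\bar\omega_m\otimes I/d .
\]
By construction,
\begin{equation}\label{eq:step}
\bar\omega_{m+1}=\mathcal N_{m+1}(\Omega_m),\qquad\omega^0_{m+1}=\mathcal N_{m+1}(\omega_m^0\otimes I/d).
\end{equation}

Choose an eigenvector $\phi_0$ of $\rho_{m+1}$ with probability equal to its eigenvalue, independently of $U$, and put $\phi=U\phi_0$. Then $\Omega_m=\E[\omega_m(U)\otimes\kb\phi\phi]$. For a matrix $H$, define
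\[
X_H=\sum_{j=1}^m\Lambda_m\big(\rho_1^U,\dots,[H,\rho_j^U],\dots,\rho_m^U\big).
\]
Our starting point is integration by parts on the unitary group, in the manner of the Schwinger--Dyson equations.

\begin{lemma}\label{lem:parts}
For any fixed orthonormal basis $\{\ket a\}$ of $\mathcal H$,
\[
\Omega_m-\Theta_m=\frac1d\,\E\sum_{a=1}^dX_{\kb a\phi}\otimes\kb\phi a .
\]
\end{lemma}
\begin{proof}
Write $P=\kb\phi\phi$. If $H$ is anti-Hermitian, then $e^{tH}U$ is Haar-distributed for all real $t$. Differentiating $\E[\omega_m(U)\otimes P]$ along this substitution gives
\[
\E\big[X_H\otimes P+\omega_m(U)\otimes[H,P]\big]=0 .
\]
This identity is complex-linear in $H$, so it holds for all $H$. Take $H=\kb ab$, multiply on the right by $I\otimes\kb ba$, and sum over $a$ and $b$. The first term becomes $\sum_aX_{\kb a\phi}\otimes\kb\phi a$. The second becomes $\omega_m(U)\otimes(I-dP)$, whose mean is $d(\Theta_m-\Omega_m)$.
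\end{proof}

\subsection{Pure local privacy}

We first show that the $m$ terms of $X_H$ add like orthogonal vectors. The proof combines the Radon--Nikodym theorem for completely positive maps \cite{BS} with an argument familiar from linear bounds on the Fisher information of channels \cite{Hayashi}.

\begin{lemma}\label{lem:fisher}
Suppose the protocol is $\epsilon$-LDP, and let $\sigma_1,\dots,\sigma_m$ be states. There is a purification $\Psi$ of $\Lambda_m(\sigma_1,\dots,\sigma_m)$, with purifying register $\mathsf E$, such that for all traceless matrices $Y_1,\dots,Y_m$ there is a vector $\xi$ with
\[
\sum_{j=1}^m\Lambda_m(\sigma_1,\dots,Y_j,\dots,\sigma_m)=\Tr_{\mathsf E}\kb\Psi\xi,\qquad\|\xi\|^2\le4\sinh^2(\epsilon)\sum_{j=1}^m\|Y_j\|_1^2 .
\]
\end{lemma}
\begin{proof}
Fix $j$. Take linearly independent Kraus operators $K_r$ for $\mathcal N_j(\,\cdot\otimes\sigma_j)$, and let $Q$ be the injective matrix whose columns are their vectorizations. Then $J_j(\sigma_j)=QQ^\dagger$. By (P2), for every state $\sigma$ we can write $J_j(\sigma)=Q\,t(\sigma)\,Q^\dagger$ with $e^{-\epsilon}I\le t(\sigma)\le e^\epsilon I$. Extend $t$ linearly to all matrices.

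A traceless Hermitian $Y$ equals $\|Y\|_1/2$ times a difference of two states, so $\|t(Y)\|\le\sinh(\epsilon)\|Y\|_1$. Splitting $Y_j$ into Hermitian and anti-Hermitian parts gives $\|t(Y_j)\|\le2\sinh(\epsilon)\|Y_j\|_1$.

Let $V_j=\sum_rK_r\otimes\ket r_{\mathsf E_j}$ be the Stinespring isometry, and put $\dot V_j=(I\otimes\overline{t(Y_j)})V_j$, where the bar denotes entrywise conjugation. For every matrix $G$,
\[
\mathcal N_j(G\otimes\sigma_j)=\Tr_{\mathsf E_j}V_jGV_j^\dagger,\qquad\mathcal N_j(G\otimes Y_j)=\sum_{r,s}t(Y_j)_{rs}K_rGK_s^\dagger=\Tr_{\mathsf E_j}V_jG\dot V_j^\dagger .
\]
The second expression has trace $\Tr G\cdot\Tr Y_j=0$ for all $G$. Therefore $\dot V_j^\dagger V_j=0$.

Let $\Psi_0$ purify the initial state, let $\xi_0=0$, and define
\[
\Psi_j=V_j\Psi_{j-1},\qquad\xi_j=V_j\xi_{j-1}+\dot V_j\Psi_{j-1}.
\]
By induction, $\Psi=\Psi_m$ and $\xi=\xi_m$ satisfy the required identity, and $\Psi$ does not depend on the $Y_j$. The two summands of $\xi_j$ are orthogonal, so $\|\xi_j\|^2\le\|\xi_{j-1}\|^2+\|t(Y_j)\|^2$.
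\end{proof}

The next lemma converts a bound on expectation values into a bound on relative entropy. It uses the distributions of Nussbaum and Szko{\l}a \cite{NS}.

\begin{lemma}\label{lem:entropy}
Let $\Omega$ and $\Theta$ be states with $\Omega\le d\,\Theta$. Suppose that
\[
\big(\Tr[G(\Omega-\Theta)]\big)^2\le\kappa\Tr[\Omega G^2]\qquad\text{for all Hermitian }G.
\]
If $T\ge2$ and $de^{-T}\le\kappa$, then $D(\Omega\|\Theta)\le\kappa(1+2T)$.
\end{lemma}
\begin{proof}
Restrict to the support of $\Theta$. The hypotheses are preserved when $\Omega$ is replaced by $(1-t)\Omega+t\Theta$ with $0<t<1$. By continuity, we may thus assume that both states are invertible.

Write $\Omega=\sum_xp_x\kb{e_x}{e_x}$ and $\Theta=\sum_yq_y\kb{f_y}{f_y}$. Draw $(x,y)$ with probability $p_x|\langle e_x|f_y\rangle|^2$, and let $\ell=\log(p_x/q_y)$. For $G=\log\Omega-\log\Theta$, expanding in the two bases gives
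\[
S:=D(\Omega\|\Theta)+D(\Theta\|\Omega)=\Tr[G(\Omega-\Theta)]=\E[\ell(1-e^{-\ell})],\qquad\Tr[\Omega G^2]=\E\,\ell^2 .
\]
Also $\E e^\ell=\Tr[\Omega^2\Theta^{-1}]\le\|\Omega^{1/2}\Theta^{-1}\Omega^{1/2}\|\le d$.

The function $u/(1-e^{-u})$ is positive and increasing, and its value at $T$ is at most $1+T$. So $\ell^2\le(1+T)\,\ell(1-e^{-\ell})$ when $\ell\le T$. When $\ell>T\ge2$ we have $\ell^2\le T^2e^{-T}e^\ell$. Hence $\E\,\ell^2\le(1+T)S+T^2\kappa$. The hypothesis now gives $S^2\le\kappa(1+T)S+\kappa^2T^2$, and therefore $S\le\kappa(1+T)+\kappa T$.
\end{proof}

\begin{theorem}\label{thm:pure}
For every $\epsilon>0$, every one-pass $\epsilon$-LDP protocol with $n$ users, and all $\rho_1,\dots,\rho_n$,
\[
D(\bar\omega_n\|\omega_n^0)\le\frac{80\,n^2\sinh^2(\epsilon)}d\,\log\Big(e+\frac d\epsilon\Big).
\]
\end{theorem}
\begin{proof}
Fix $m<n$, $U$ and $\phi$. For each $a$, apply Lemma~\ref{lem:fisher} with $\sigma_j=\rho_j^U$ and $Y_j=[\kb a\phi,\rho_j^U]$, noting that $\|Y_j\|_1\le2$. We obtain $X_{\kb a\phi}=\Tr_{\mathsf E}\kb\Psi{\xi_a}$, where $\Psi$ purifies $\omega_m(U)$ and $\|\xi_a\|^2\le16n\sinh^2(\epsilon)$. The vector $\Xi=\sum_a\xi_a\otimes\ket a$ then satisfies
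\[
\sum_aX_{\kb a\phi}\otimes\kb\phi a=\Tr_{\mathsf E}\kb{\Psi\otimes\phi}\Xi,\qquad\|\Xi\|^2\le16nd\sinh^2(\epsilon).
\]
Let $G$ be Hermitian on $\mathsf S_m\otimes\mathcal H$, and put $\kappa=16n\sinh^2(\epsilon)/d$. By Lemma~\ref{lem:parts} and Cauchy--Schwarz,
\[
\big(\Tr[G(\Omega_m-\Theta_m)]\big)^2\le\frac1{d^2}\,\E\big|\bra\Xi G\ket{\Psi\otimes\phi}\big|^2\le\kappa\,\E\|G(\Psi\otimes\phi)\|^2=\kappa\Tr[\Omega_mG^2].
\]
Moreover, $\Omega_m\le d\,\Theta_m$ because $\rho_{m+1}^U\le I$. Let $\lambda=\log(e+d/\epsilon)$ and $T=2\lambda$. Then $T\ge2$ and $de^{-T}\le\epsilon^2/d\le\kappa$, so Lemma~\ref{lem:entropy} gives $D(\Omega_m\|\Theta_m)\le5\kappa\lambda$.

Finally, the marginal of $\Omega_m$ on $\mathsf S_m$ is $\bar\omega_m$. By \eqref{eq:step} and data processing,
\[
D(\bar\omega_{m+1}\|\omega^0_{m+1})\le D(\Omega_m\|\omega_m^0\otimes I/d)=D(\Omega_m\|\Theta_m)+D(\bar\omega_m\|\omega_m^0).
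\]
Since $\bar\omega_0=\omega_0^0$, summing over $m$ gives $D(\bar\omega_n\|\omega_n^0)\le5n\kappa\lambda$.
\end{proof}

\subsection{Approximate local privacy}

To compare with Theorem~\ref{thm:eff}, we need a bound for $\delta>0$. Its proof uses only (P1). It therefore applies to any streaming algorithm whose memory is differentially private after each step, even one that sees the current input in the clear.

\begin{theorem}\label{thm:approx}
For every one-pass $(\epsilon,\delta)$-LDP protocol with $n$ users and all $\rho_1,\dots,\rho_n$,
\[
\|\bar\omega_n-\omega_n^0\|_\tr\le n^2\big(\sqrt{e^\epsilon/d}+\sqrt\delta\big).
\]
\end{theorem}
\begin{proof}
Fix $j\le m<n$, $U$ and $\phi$. Write $\omega=\omega_m(U)$, and let $\mathcal V$ be the channel obtained from $\Lambda_m$ by fixing every argument but the $j$-th to its rotated input. For a state $\sigma$, put $\nu=\mathcal V(\sigma)$. By (P1), $\nu\le e^\epsilon\omega+\Delta$ with $\Delta\ge0$ and $\Tr\Delta\le\delta$.

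The right side equals $QQ^\dagger$ for the block row $Q=(e^{\epsilon/2}\omega^{1/2},\ \Delta^{1/2})$. Hence $\nu^{1/2}$ equals $Q$ times a contraction. That is, $\nu^{1/2}=e^{\epsilon/2}\omega^{1/2}C_1+\Delta^{1/2}C_2$ with $\|C_1\|,\|C_2\|\le1$. Multiplying on the right by $\nu^{1/2}$ gives
\[
\mathcal V(\sigma)=\omega^{1/2}R+E,\qquad\|R\|_2\le e^{\epsilon/2},\quad\|E\|_1\le\sqrt\delta .
\]
The matrix $Y_a=[\kb a\phi,\rho_j^U]$ has trace norm at most $2$, so it is a linear combination of states whose coefficients have total modulus at most $4$. Thus $\mathcal V(Y_a)=\omega^{1/2}R_a+E_a$ with $\|R_a\|_2\le4e^{\epsilon/2}$ and $\|E_a\|_1\le4\sqrt\delta$. By H\"older's inequality,
\begin{align*}
\Big\|\sum_a\mathcal V(Y_a)\otimes\kb\phi a\Big\|_1&\le\big\|\omega^{1/2}\otimes\kb\phi\phi\big\|_2\,\Big\|\sum_aR_a\otimes\kb\phi a\Big\|_2+4d\sqrt\delta\\
&\le4\sqrt{e^\epsilon d}+4d\sqrt\delta .
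\end{align*}
Summing over $j$ in Lemma~\ref{lem:parts} gives $\|\Omega_m-\Theta_m\|_\tr\le2m(\sqrt{e^\epsilon/d}+\sqrt\delta)$. By \eqref{eq:step} and the triangle inequality,
\[
\|\bar\omega_{m+1}-\omega_{m+1}^0\|_\tr\le\|\Omega_m-\Theta_m\|_\tr+\|\bar\omega_m-\omega_m^0\|_\tr .
\]
Summing over $m<n$ completes the proof.
\end{proof}

\section{Testing invariant properties under local privacy}\label{sec:test}

\subsection{Private testing of the spectrum}

When every $M_j$ is the identity, a user in Algorithm~\ref{alg:cycle} does not need to know the cycle it belongs to. The curator selects the quantity being measured by the way it routes the shares. One fixed user program therefore gives access to all invariant observables.

\begin{prop}\label{prop:inv}
Let $O$ be an operator on $\mathcal H^{\otimes m}$ with $\|O\|\le1$ that commutes with $U^{\otimes m}$ for every unitary $U$. For $\epsilon\in(0,1]$ and $\tau,\beta\in(0,1)$, a two-pass $\epsilon$-LDP protocol estimates $\Tr[O(\rho_1\otimes\dots\otimes\rho_m)]$ within $\tau$, with probability at least $1-\beta$, using at most $(Cm/\epsilon^2)^m\tau^{-2}\log(2/\beta)$ users.
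\end{prop}
\begin{proof}
For $\pi\in S_m$, let $P_\pi(\psi_1\otimes\dots\otimes\psi_m)=\psi_{\pi(1)}\otimes\dots\otimes\psi_{\pi(m)}$. By Schur--Weyl duality, $\pi\mapsto P_{\pi^{-1}}$ extends to a $*$-homomorphism from the group algebra of $S_m$ onto the commutant of the $U^{\otimes m}$. The group algebra is a direct sum of matrix algebras, so $O$ has a preimage of norm at most one in the regular representation. Applying this preimage to the basis vector of the identity permutation shows that
\[
O=\sum_\pi c_\pi P_\pi\quad\text{with}\quad\sum_\pi|c_\pi|^2\le1,\qquad\text{and hence}\qquad b:=\sum_\pi|c_\pi|\le\sqrt{m!}\,.
\]
We may assume that $b>0$. For each group of $m$ users, holding $\rho_1,\dots,\rho_m$, the curator draws $\pi$ with probability $|c_\pi|/b$. It runs Algorithm~\ref{alg:cycle} on each cycle of $\pi$, with $M_j=I$ and with $W$ and $\gamma$ as in Theorem~\ref{thm:trace}. Different cycles are independent. By Lemma~\ref{lem:mean}, the product $Z$ of all $m$ replies has conditional mean $(\gamma/2)^m\Tr[P_\pi(\rho_1\otimes\dots\otimes\rho_m)]$.

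Thus $b\,(c_\pi/|c_\pi|)(2/\gamma)^mZ$ is an unbiased estimator of modulus at most $\sqrt{m!}\,(2/\gamma)^m$. By Hoeffding's inequality, $O(m!\,(2/\gamma)^{2m}\tau^{-2}\log(2/\beta))$ groups suffice.
\end{proof}

An \emph{invariant testing problem} is a pair of disjoint nonempty sets of states on $\mathcal H$, each closed under unitary conjugation. A tester receives copies of a state from one of the two sets, and must name that set with probability at least $2/3$.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$, and consider any invariant testing problem in dimension $d$.
\begin{enumerate}
\item[(i)] If some measurement on $m$ copies solves it, then a two-pass $\epsilon$-LDP protocol solves it with at most $(Cm/\epsilon^2)^m$ users.
\item[(ii)] Every one-pass $\epsilon$-LDP protocol that solves it has $\Omega\big(\epsilon^{-1}\sqrt{d/\log(d/\epsilon)}\big)$ users.
\item[(iii)] Every one-pass $(\epsilon,\delta)$-LDP protocol that solves it has $\Omega\big(\min\{d,1/\delta\}^{1/4}\big)$ users.
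\end{enumerate}
\end{theorem}
\begin{proof}
For (i), average the accepting POVM element over conjugation by $U^{\otimes m}$. Since both sets are invariant, the resulting operator still solves the problem. Estimate its expectation by Proposition~\ref{prop:inv} with $\tau=1/10$ and $\beta=1/3$, and compare the estimate with $1/2$.

For (ii) and (iii), choose one state from each set. The protocol is correct on all their conjugates, so the two corresponding states $\bar\omega_n$ are at trace distance at least $1/3$. One of them is therefore at distance at least $1/6$ from $\omega_n^0$. Now (ii) follows from Theorem~\ref{thm:pure} and Pinsker's inequality, and (iii) follows from Theorem~\ref{thm:approx}.
\end{proof}

A trusted curator can simulate any local protocol. So, for fixed $\epsilon$, a family of invariant problems has dimension-independent complexity under two-pass local privacy if and only if it has dimension-independent complexity without privacy. An example is testing whether a state has rank at most $r$ or is $\eta$-far from all such states, for which $O(r^2/\eta)$ copies suffice \cite{OW}. Since our arguments allow users to hold different states, they also apply to properties of several sources that are invariant under simultaneous conjugation.

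\subsection{Private testing of purity and entanglement}

\begin{cor}\label{cor:purity}
Let $\epsilon\in(0,1]$. A two-pass $\epsilon$-LDP protocol with $O(\epsilon^{-4})$ users decides whether a $q$-qubit state is pure or maximally mixed. With a public coin and $\delta=2^{-q}$, the same number of users suffices with $\poly(q)$ gates each. The task requires $2^{\Omega(q)}$ users for one-pass $(\epsilon,2^{-q})$-LDP protocols, and $\Omega(2^{q/2})$ copies for non-private adaptive single-copy measurements.
\end{cor}
\begin{proof}
The purity is $1$ in one case and at most $1/2$ in the other. Apply Theorems~\ref{thm:trace} and~\ref{thm:eff} with $k=2$ and $\tau=1/5$. The lower bounds are Theorem~\ref{thm:main}(iii) and \cite[Theorem 5.11]{CCHL}.
\end{proof}

A QSQ can be answered by averaging single-copy measurements. Hence no algorithm that makes $\poly(q)$ QSQs of tolerance $1/\poly(q)$ can simulate these protocols, and the equivalence of \cite{AK} does not extend to two-pass quantum users.

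We close with a property that is not invariant under all unitaries.

\begin{cor}
Let $\epsilon\in(0,1]$, and let each user hold a copy of a pure state $\psi$ on any number of subsystems of any dimensions. A two-pass $\epsilon$-LDP protocol with $O(\epsilon^{-4}\eta^{-2})$ users decides whether $\psi$ is a product state or has squared overlap at most $1-\eta$ with every product state.
\end{cor}
\begin{proof}
Let $S$ be a uniformly random set of subsystems, and let $\psi_S$ be the reduced state on $S$. Harrow and Montanaro \cite{HM} show that $\E_S\Tr\psi_S^2$ equals $1$ in the first case and is at most $1-c\eta$ in the second, for a universal constant $c>0$.

The curator draws a new $S$ for each pair of users. They replace the subsystems outside $S$ by a fixed pure state, and run Algorithm~\ref{alg:cycle} with $k=2$, $M_1=M_2=I$, and $W$ and $\gamma$ as in Theorem~\ref{thm:trace}. This preprocessing preserves privacy, since Lemma~\ref{lem:private} holds for all inputs. By Lemma~\ref{lem:mean}, $\E Z=(\gamma/2)^2\,\E_S\Tr\psi_S^2$, and Hoeffding's inequality gives the claim.
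\end{proof}

\appendix
\section{Random maskers}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $w$ be a unit vector in $\mathbb C^N\otimes\mathbb C^N$ with $N\ge2$, and let $\mu$ be either of its reduced states. Then $\|\mu\|$ is the maximum of $|\langle a\otimes b|w\rangle|^2$ over unit vectors $a,b$. If $w$ is Haar-random and $a,b$ are fixed, then for $x\ge0$,
\begin{equation}\label{eq:tail}
\Pr\big[|\langle a\otimes b|w\rangle|^2>x/N\big]=(1-x/N)_+^{N^2-1}\le e^{-3xN/4}.
\end{equation}
The unit sphere of $\mathbb C^N$ has an $\eta$-net with at most $(1+2/\eta)^{2N}$ points.

(i) Take $N=d$, let $W$ be a Haar-random isometry, and fix a $\frac16$-net. Since $13^{6d}e^{-63d/4}<1$, the bound \eqref{eq:tail} with $x=21$ shows that some $W$ has $|\langle a\otimes b|W\psi\rangle|^2\le21/d$ for all $a,b,\psi$ in the net. Approximating the three vectors one at a time shows that the maximum of $|\langle a\otimes b|W\psi\rangle|$ over all unit vectors is at most twice its maximum over the net. Hence $\|\mu_A(\psi)\|\le84/d$ for every $\psi$.

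(ii) First let $w$ be Haar-random. The same argument with a $\frac14$-net for $a$ and $b$ gives, for $y\ge0$,
\[
\Pr\big[N\|\mu\|/4>12+y\big]\le9^{4N}e^{-9N-3yN/4}\le e^{-3yN/4}.
\]
For an integer $1\le t\le N$, Minkowski's inequality then gives $(\E\|\mu\|^t)^{1/t}\le\frac4N\big(12+\frac{4t}{3N}\big)\le\frac{54}N$. Thus $\E\Tr\mu^t\le N(54/N)^t$.

Let $N=2^r$ be the least power of two with $N^2\ge d$ and $N\ge t:=\lceil\log_2(2N/\delta)\rceil$. We use the following consequence of \cite{BHH}. Random circuits on $2r$ qubits, with $\poly(r,t,\log(1/\eta))$ gates from a suitable finite gate set, map each fixed unit vector to a random vector $w$ for which $\E\kb ww^{\otimes t}$ is within $\eta$ of its Haar value in trace norm. Let $W$ pad its input with zeros and apply such a circuit, with $\eta=N^{-t}$.

The quantity $\Tr\mu^t$ is the expectation in $w^{\otimes t}$ of a unitary, the cyclic shift of the $A$ shares. For each fixed input we therefore have $\E\Tr\mu^t\le N(54/N)^t+N^{-t}\le2N(54/N)^t$. By Markov's inequality, $\Pr[\|\mu\|>108/N]\le2N\,2^{-t}\le\delta$.
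\end{proof}

\end{document}
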